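# An Almost Perfect Margin Does Not Permit Parallel Learning: Round Lower Bounds for Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long and Servedio asked whether the performance of the perceptron on γ-margin halfspaces can be matched in polylogarithmic time with polynomially many processors, using any hypothesis. Part of that performance is stability: the perceptron still learns if the examples are displaced, on average, by a small fraction of the margin.

We prove that no statistical query algorithm is both this parallel and this stable. For every $k$ there is an $\alpha>0$ with the following property. On data within average distance $\gamma^{1+\alpha}$ of having margin γ, an algorithm making $\gamma^{-k}$ queries of tolerance $\gamma^k$ needs more than $\gamma^{-\alpha}$ rounds to reach error below $1/2-\gamma^\alpha$. Thus the optimal hinge loss tends to zero, and so does the error of a sequential learner, while a parallel learner does essentially no better than guessing. The bound is unconditional and places no restriction on the form of the queries or the hypothesis.

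The proof rests on a new fact about bounded independence. A distribution can be $\Omega(L\log L)$-wise independent and still multiply the $L_1$ norm of a degree-$L$ polynomial by $\exp(\Omega(\sqrt L))$.

**Keywords:** parallel learning algorithms, halfspace learning, statistical queries, boosting, bounded independence

## 1. Introduction

Let $\mathcal D$ be a distribution over labeled examples $(\mathbf x,y)$, where $\mathbf x$ lies in the unit ball $\mathbf B_d$ of $\mathbf R^d$ and $y\in\{-1,1\}$. We call $\mathcal D$ *$(\gamma,\eta)$-separable* if some unit vector $\mathbf w$ satisfies

$$\mathbf E_{\mathcal D}\big[\max\{0,\,1-y(\mathbf w\cdot\mathbf x)/\gamma\}\big]\le\eta .$$

For $\eta=0$ this is the usual margin assumption. In general it says that the margin assumption can be restored by moving the points an average distance of $\eta\gamma$. Guarantees for perceptron-type algorithms degrade gracefully under such violations (Freund and Schapire, 1999; Gentile, 2003). In particular, error $\eta+\varepsilon$ is achievable in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$.

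**A motivating question: is stable parallel learning possible?** Long and Servedio (2013) set the goal of matching the perceptron by an efficient parallel algorithm. Their Main Question, which concerns $\eta=0$, asks for $\mathrm{poly}(d,1/\gamma)$ processors and $\mathrm{poly}(\log d,\log(1/\gamma))$ time. They emphasized that the hypothesis need not be a halfspace, so the hardness of an optimization problem would not settle the matter. We consider their question with a very mild stability requirement added and the accuracy requirement relaxed.

> **Stable Main Question:** Is there an algorithm with polynomially many processors and polylogarithmic running time that achieves accuracy 51% on $(\gamma,\eta)$-separable data, even when $\eta\to0$?

We answer this negatively in the statistical query (SQ) model of Kearns (1998). Here a learner reaches the data through approximate averages of functions of its choice. All queries of a round are evaluated in parallel, and computation between rounds is free. The number of queries and the inverse tolerance play the role of the number of processors, and the number of rounds plays the role of time. Gradient methods, Newton-type methods, moment methods and boosting over an explicit base class all fit this pattern. It is also a standard way to parallelize learning in practice (Chu et al., 2006).

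### 1.1 Relevant Prior Results

For separable data, Long and Servedio (2013) obtained parallel time $\tilde O(1/\gamma)+O(\log d)$. Karmarkar, O'Carroll and Sidford (2026) find a separator in depth $\tilde O(\gamma^{-2/3})$. Table 1 summarizes the lower bounds closest to ours.

| Source | Access to the problem | Task | Lower bound |
|---|---|---|---|
| Long and Servedio (2013) | adversarial weak learner | any accurate hypothesis | $\Omega(1/\gamma^2)$ stages |
| Nemirovski (1994) and successors | local oracle for a convex function | find a near-minimizer | polynomially many rounds |
| Dagan and Feldman (2020) | arbitrary SQs, $\eta=0$ | any accurate hypothesis | more than one round |
| this paper | arbitrary SQs, $\eta=\gamma^{\Omega(1)}$ | any accurate hypothesis | $\gamma^{-\Omega(1)}$ rounds |

Table 1: Lower bounds on adaptivity when polynomially many queries are allowed.

The boosting bound in the first line was extended to more general boosters by Karbasi and Larsen (2024), Lyu, Wu and Yang (2024), and da Cunha, Høgsgaard and Larsen (2024). In these results the weak learner decides which base hypotheses to disclose, whereas a halfspace learner sees every feature from the start. Prairie and Tan (2026) show that structure in the concept class can circumvent black-box boosting bounds.

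The bounds in the second line (see also Balkanski and Singer, 2018; Diakonikolas and Guzmán, 2019; Bubeck et al., 2019) restrict both the queries and the output. They do not apply to a learner that computes higher moments or fits a nonlinear classifier.

The closest result is that of Dagan and Feldman (2020), which followed work of Daniely and Feldman (2019). They show that a one-round SQ learner for γ-margin halfspaces needs $\exp(\gamma^{-\Omega(1)})$ queries or comparably small tolerance. They leave open whether a small number of rounds suffices for linear classification and convex optimization. Their bound covers exactly separable data and more queries than ours does, but only one round.

### 1.2 Our Results

#### 1.2.1 A LOWER BOUND FOR LEARNING

Our main result, Theorem 4, shows that for every polynomial budget of queries and precision, polynomially many rounds are needed to learn data with polynomially small η. With fewer rounds the error is polynomially close to $1/2$. So a parallel learner cannot even guarantee error within a factor $\gamma^{-\Omega(1)}$ of the optimal hinge loss. With polylogarithmically many rounds, it needs a budget of $(1/\gamma)^{\Omega(\log\log(1/\gamma))}$.

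Two consequences follow. Smooth boosting remains sequential for SQ algorithms when the weak learning oracle is replaced by an explicit, polynomial-size list of base hypotheses. The round lower bound also holds for locally private and communication-limited protocols.

We do not settle the Main Question for $\eta=0$. Our bounds do not apply to algorithms with unrestricted access to the individual examples.

#### 1.2.2 A RESULT ON BOUNDED INDEPENDENCE

Bounded independence determines the even moments of a low-degree polynomial. For a linear form it also determines the distribution approximately (Diakonikolas et al., 2010). Theorem 1 shows that the first absolute moment can behave very differently. For every constant $k$, a $kL$-wise independent distribution can inflate the $L_1$ norm of a degree-$L$ polynomial by a factor exponential in $L$.

This gives a linear feature that can be switched on or off without a learner noticing. We use many such features to build a long chain of cancellations whose links can only be discovered one at a time.

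Several ingredients have precedents. Chains that reveal one direction per round go back to Nemirovski (1994). Hiding a distribution by matching moments is the method of Diakonikolas, Kane and Stewart (2017). Its combination with a monomial embedding appears in Diakonikolas and Kane (2022) and, with hidden juntas, in Diakonikolas, Kane, Ren and Sun (2022). Our construction of ρ uses the viewpoint of dual polynomials, including interpolation weights and one-sided witnesses (Špalek, 2008; Bun and Thaler, 2015). The new steps are to accumulate independence over many scales in the same variables, and to cancel the correlations in a chain at vanishing cost in loss.

## 2. Bounded Independence and the $L_1$ Norm

Expectations without a subscript are over the uniform distribution on a Boolean cube, and densities are relative to that distribution. A function has *order greater than $K$* if its Fourier coefficients vanish on all sets of size at most $K$. A density ρ is therefore $K$-wise independent exactly when $\rho-1$ has order greater than $K$.

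Fix an integer $s\ge1$, and put

$$R=2^{19},\qquad n=32R^4\,4^s .$$

For $x\in\{-1,1\}^n$ let $z(x)=(x_1+\dots+x_n)/2$, which is an integer. Let $m=\mathbf E|z|$, so that $1\le m\le\sqrt n/2$. For $x=(x^1,\dots,x^L)\in(\{-1,1\}^n)^L$ define

$$p(x)=z(x^1)\,z(x^2)\cdots z(x^L).$$

We write $\mathbf E^*g=\mathbf E[|p|g]/\mathbf E|p|$. Under $\mathbf E^*$ the strings $x^i$ are independent, each with density $|z|/m$. We use the same symbol for a single string.

**Theorem 1** *Let $L\ge20n$, $K=sL/(64R^4)$ and $\Lambda=e^{L/n}$. There is a density ρ, depending only on $|z(x^1)|,\dots,|z(x^L)|$, such that $\rho-1$ has order greater than $K$ and*

$$\rho\le2\Lambda,\qquad \mathbf E^*\min\{\rho,\Lambda\}\ge0.9\Lambda .$$

*In particular, $\mathbf E[\rho|p|]\ge0.9\Lambda\,\mathbf E|p|$.*

Taking the largest $s$ with $n\le\sqrt L$ gives the statement in the abstract.

### 2.1 One Factor

The function $|z|$ has a corner at zero. An interval of relative width Δ around the corner has $\mathbf E^*$-mass about $\Delta^2$, and resolving it takes degree about $\Delta^{-2}$. The product of these two quantities is the same at every scale. The next lemma, proved in Appendix A, makes this precise for $s$ scales.

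**Lemma 2** *Let $\theta=2^{-16}$. There are functions $a_1,\dots,a_s,b_1,\dots,b_s$ on $\{-1,1\}^n$, depending only on $|z|$, with the following properties, where $\mu_j=\mathbf E^*a_j$.*

1. *$a_j\ge0$, $\ \sum_ja_j\le1$, $\ \sum_j|b_j|\le\theta$, and $a_jb_h\equiv0$ for all $j,h$.*
2. *$\mu_1\ge4/n$, $\ \mu_j=4^{j-1}\mu_1$, and $\mathbf E^*|b_j|\le\theta\mu_j$.*
3. *$\omega_j:=a_j-b_j$ has order greater than $2\cdot4^{s-j}$.*

### 2.2 Many Factors

We now prove Theorem 1. Put $a_0=1-\sum_{j\ge1}a_j$ and $L_j=\mu_jL$, so that $L_1\ge80$.

A *coloring* is an ordered partition $I=(I_0,\dots,I_s)$ of $[L]$. Let $\chi(I,x)$ be the indicator that, for every $j\ge1$,

$$L_j/2\le|I_j|\le2L_j\qquad\text{and}\qquad\sum_{i\in I_0}|b_j(x^i)|\le2\theta L_j .$$

It depends on $x$ only through the strings indexed by $I_0$. Write $a_j^I=\prod_{i\in I_j}a_j(x^i)$, and set

$$\varphi_0(x)=\sum_I\chi(I,x)\,a_0^Ia_1^I\cdots a_s^I .$$

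This is the probability that $\chi=1$ when each $i$ independently receives color $j$ with probability $a_j(x^i)$. Hence $0\le\varphi_0\le1$.

Under $\mathbf E^*$, the count $|I_j|$ is binomial with mean $L_j$. The sum $\sum_{i\in[L]}|b_j(x^i)|$ has mean at most $\theta L_j$ and variance at most $\theta^2L_j$. Chebyshev's inequality gives

$$\mathbf E^*\varphi_0\ge1-\sum_j5/L_j\ge0.9.\tag{1}$$

Next we remove the low-order part of $\varphi_0$. For $j\ge1$ expand

$$a_j^I=\sum_{J\subseteq I_j}\ \prod_{i\in J}b_j(x^i)\prod_{i\in I_j\setminus J}\omega_j(x^i)=g_j^I+e_j^I,$$

where $g_j^I$ collects the terms with $|J|\le|I_j|/2$ and $e_j^I$ collects the others. Define

$$\varphi(x)=\sum_I\chi(I,x)\,a_0^Ig_1^I\cdots g_s^I .$$

Every term in the expansion of φ contains at least $L_j/4$ factors $\omega_j$, for each $j$. These factors act on distinct strings, and the rest of the term does not depend on those strings. Therefore φ has order greater than

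$$\sum_{j=1}^s2\cdot4^{s-j}\cdot\frac{L_j}4\ \ge\ \frac{s\,4^sL}{2n}=K .$$

We claim that, pointwise,

$$|\varphi-\varphi_0|\le1/\Lambda.\tag{2}$$

Replacing one scale at a time gives $\varphi_0-\varphi=\sum_{j=1}^s\Delta_j$, where

$$\Delta_j=\sum_I\chi(I,x)\,a_0^I\Big(\prod_{1\le h<j}g_h^I\Big)\,e_j^I\,\Big(\prod_{h>j}a_h^I\Big).$$

The order of replacement matters. The scales $h>j$, which have more colored indices, remain unexpanded.

Fix $x$ and $j$, and let $\beta_i=\sum_{h=1}^j|b_h(x^i)|\le\theta$. Since $a_h$ and $b_h$ have disjoint supports, both $|g_h^I|$ and $|e_h^I|$ are at most $\prod_{i\in I_h}(a_h+2|b_h|)(x^i)$. For a coloring that contributes a nonzero term to $\Delta_j(x)$, let

$$J(I)=\bigcup_{h=1}^j\{i\in I_h:\ b_h(x^i)\ne0\}.$$

Because $e_j^I\neq0$ and $\chi=1$, we have

$$L_j/4<|J(I)|\le\sum_{h\le j}2L_h\le8L_j/3 .$$

If $i\notin I_0\cup J(I)$, then $x^i$ is in the support of some $a_h$ with $h\ge1$, so $\beta_i=0$. Thus, if any coloring contributes,

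$$\sum_{i=1}^L\beta_i\le\sum_{h\le j}2\theta L_h+\theta|J(I)|\le6\theta L_j .$$

Now group the colorings by the set $J=J(I)$. Summing over the color of an index in $J$ gives a factor of at most $2\beta_i$. Summing over the color of any other index gives at most $\sum_{h\ge0}a_h(x^i)=1$. Hence

$$|\Delta_j(x)|\le\sum_{|J|>L_j/4}\ \prod_{i\in J}2\beta_i\le e^{-2L_j}\prod_{i=1}^L(1+2e^8\beta_i)\le e^{-2L_j+12e^8\theta L_j}\le e^{-L_j}.$$

Since $\sum_je^{-L_j}\le2e^{-4L/n}\le1/\Lambda$, this proves (2).

Finally, let $\rho=1+\Lambda\varphi$. Its mean is one, and (2) gives

$$0\le\Lambda\varphi_0\le\rho\le\Lambda+2\le2\Lambda .$$

Together with (1), this proves Theorem 1. ■

## 3. Lower Bound for Parallel Learning in the Statistical Query Model

We first define the model and state the lower bound. We then construct the hard distributions, show that they are nearly separable, and show that they reveal their structure slowly.

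### 3.1 Parallel Statistical Query Algorithms

**Definition 3** *A* query *is a function $\psi:\mathbf B_d\times\{-1,1\}\to[-1,1]$. An oracle of* tolerance *τ answers it with any number within τ of $\mathbf E_{\mathcal D}\psi$. An* $r$-round algorithm *submits $r$ batches of queries. Each batch may depend on the algorithm's random coins and on the answers to earlier batches. The algorithm then outputs an arbitrary hypothesis $h:\mathbf B_d\to\{-1,1\}$.*

Nearly separable data are easy to learn in this model with enough rounds (see Feldman, Guzmán and Vempala, 2017). The hinge loss is convex and $(1/\gamma)$-Lipschitz. One round of $d$ queries with tolerance $\varepsilon\gamma/(4\sqrt d)$ estimates a subgradient to within $\varepsilon/4$. Projected subgradient descent therefore reaches hinge loss, and hence error, at most $\eta+\varepsilon$ in $O(1/(\varepsilon\gamma)^2)$ rounds.

**Theorem 4** *There is an absolute constant $C$ for which the following holds. Let $k\ge1$ be an integer, let $\alpha=2^{-Ck}$, and suppose $\ln(1/\gamma)\ge1/\alpha$. There is a finite family of distributions over $\mathbf B_d\times\{-1,1\}$, with $d\le1/\gamma$, such that:*

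*(a) Every member has a unit vector $\mathbf w$ with $\mathbf E_{\mathcal D}|y-\mathbf w\cdot\mathbf x/\gamma|\le\gamma^\alpha$. In particular, it is $(\gamma,\gamma^\alpha)$-separable.*

*(b) Consider any algorithm with at most $\gamma^{-\alpha}$ rounds and at most $\gamma^{-k}$ queries in total. For some member of the family and some oracle of tolerance $\gamma^k$, its expected error is at least $1/2-\gamma^\alpha$.*

The integer $k$ may depend on γ. Choosing $k=\lfloor\log_2\ln(1/\gamma)/(2C)\rfloor$ gives the following answer to the Stable Main Question.

**Corollary 5** *There is a constant $c>0$ such that the following holds for all sufficiently small γ, with $\eta=\exp(-\sqrt{\ln(1/\gamma)})$. Suppose an SQ algorithm has expected error below $1/2-\eta$ on all $(\gamma,\eta)$-separable distributions in dimension at most $1/\gamma$. Then either it uses more than $1/\eta$ rounds, or its number of queries or inverse tolerance exceeds $(1/\gamma)^{c\log\log(1/\gamma)}$.*

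Here is the idea of the proof. There are hidden linear features $V_1,\dots,V_T$. Up to scaling, an example of type $t$ has $V_t\approx y$ and $V_{t+1}\approx-y$, and the other features are near zero. Then $\sum_t(T+1-t)V_t\approx y$ for every type. The correlations with the label telescope, so at first only $V_1$ is correlated with $y$. Once the learner can recognize type 1 it can find $V_2$, and so on.

The difficulty is that higher moments, such as those of $V_t^2$ and $V_tV_{t+1}$, would expose the whole chain at once. Theorem 1 lets us hide whether a feature is switched on. We cancel the remaining correlations with a small number of extra examples.

### 3.2 Slots and Blocks

Let $s,n,K,\Lambda,\rho$ be as in Theorem 1, and assume from now on that $L\ge n^9$. A *slot* is a string in $(\{-1,1\}^n)^L$. Define

$$H=L\ln^2n,\qquad M=\exp\big(L\,\mathbf E^*\ln|z|-\sqrt H\big),$$

$$u=p/M,\qquad\sigma=\mathrm{sign}(u)\,\mathbf 1[|u|\ge1],\qquad\nu=\Lambda\,\mathbf E|u| .$$

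Negating $x^1$ preserves ρ and negates both $u$ and σ. So $\rho(1+a\sigma)$ is a density for every $a\in[-1,1]$. Under it, $u$ has mean $ag$, where $g=\mathbf E[\rho\sigma u]$.

Lemmas 6, 7 and 8 below are proved in Appendix B.

**Lemma 6** *We have $M\ge1$, $\ n^{-L}\le\nu\le1$, $\ g\ge\nu/2$ and $\mathbf E[\rho\sigma^2]\le2\nu$. For $0\le\varepsilon\le1$, we have $\mathbf E[\rho|u|^{1+\varepsilon}]\le4\nu e^{\varepsilon^2H}$.*

Set

$$T=\lfloor e^{L/n^7}\rfloor,\qquad A=e^{L/n^3},\qquad B=e^{L/(2n)},$$

$$N=\lceil B/\nu\rceil,\qquad q=\frac A{N\nu},\qquad\delta=\frac{A^3}B,\qquad\Theta=Nqg .$$

Since $n\ge2^{83}$ and $L\ge n^9$, these satisfy

$$L\le T,\quad T^{10}\le A,\quad A^{10}\le B,\quad B^2=\Lambda,\quad B\le N\nu\le2B,\quad N\le n^{2L},\quad\Theta\ge A/2.\tag{3}$$

A *block* consists of $N$ slots. Write $u_i,\sigma_i,\rho_i$ for the functions of its $i$th slot, and let $V=\sum_iu_i$. Besides the uniform density, we use two densities on a block:

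$$S^y=\prod_{i=1}^N\big(1-q+q\rho_i(1+y\sigma_i)\big),\qquad F=\prod_{i=1}^N\rho_i .$$

Under the *sparse* density $S^y$, each slot is switched on with probability $q$, and is then biased toward $y$. Under the *full* density $F$, every slot is on and unbiased.

**Lemma 7** *We have*

$$\mathbf E|V|\le\frac2B,\qquad\mathbf E\big[S^y|V-y\Theta|\big]\le\frac2B+32AT^{-100},\qquad\mathbf E\big[F|V|\big]\le\frac2B+64BA^{-100}.$$

We also need the functions

$$P^y=\prod_{i=1}^N(1+qy\sigma_i),\qquad\xi=q\sum_{i=1}^N\sigma_i .$$

The product $FP^y$ is a density in which every slot is on and has a tiny bias. It differs from $S^y$, slot by slot, by a function of high order:

$$\big(1-q+q\rho(1+y\sigma)\big)-\rho(1+qy\sigma)=(1-q)(1-\rho).\tag{4}$$

### 3.3 The Hard Distributions

Take $T$ blocks, and use a subscript $t$ for functions of block $t$. By convention $S^y_{T+1}=F_{T+1}=P^y_{T+1}=1$ and $\xi_{T+1}=0$. The correlations that we must cancel are given by

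$$\Gamma_t^y=P_t^yP_{t+1}^{-y}-1-y\xi_t+y\xi_{t+1}.$$

**Lemma 8** *There is a function $\tilde\Gamma_t^y$ of blocks $t$ and $t+1$ such that*

$$|\tilde\Gamma_t^y|\le\delta,\qquad\mathbf E[F_tF_{t+1}\tilde\Gamma_t^y]=0,\qquad\mathbf E\big[F_tF_{t+1}|\Gamma_t^y-\tilde\Gamma_t^y|\big]\le6e^{-L^2/34}.$$

It follows that

$$Y_t^y=(1-\delta)\,S_t^yS_{t+1}^{-y}+F_tF_{t+1}\big(\delta-(1-\delta)\tilde\Gamma_t^y\big)\tag{5}$$

is a density. Blocks other than $t$ and $t+1$ are uniform under it. We draw the label $y$ uniformly, and then draw all the blocks from

$$D^y=\frac1T\sum_{t=1}^TY_t^y .$$

It remains to hide the slots and embed them in the unit ball. Append $nL$ independent uniform bits to each slot. Then apply a signed permutation to its $2nL$ bits. This signed permutation is the slot's *key*, and it is the same for all examples.

For every slot, list all products of $L$ distinct bits of the resulting string. This gives $d_0=TN\binom{2nL}L$ numbers in $\{-1,1\}$. Divide them by $2\sqrt{d_0}$ and append a zero coordinate to obtain $\mathbf x$. Since $\binom{2nL}L\le(2en)^L\le n^{2L}$, the dimension is

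$$d=d_0+1\le n^{5L}.$$

Our family has one distribution for each choice of the keys.

**Lemma 9** *For each choice of keys there is a vector $\mathbf W$, with $\|\mathbf W\|\le n^{5L}$ and last coordinate zero, such that $\mathbf E_{\mathcal D}|y-\mathbf W\cdot\mathbf x|\le1/T$.*

**Proof** Let

$$f=\frac1\Theta\sum_{t=1}^T(T+1-t)V_t .$$

The polynomial $p$ is multilinear and homogeneous of degree $L$, and its coefficient vector has norm at most $n^{L/2}$. Therefore $f=\mathbf W\cdot\mathbf x$ for some $\mathbf W$. Using $\Theta,M\ge1$,

$$\|\mathbf W\|\le2\sqrt{d_0}\cdot T\sqrt{TN}\,n^{L/2}\le n^{5L}.$$

Fix $t$ and $y$. Setting $V_t=y\Theta$, $V_{t+1}=-y\Theta$ (if $t<T$), and all other block sums to zero gives $f=y$. By Lemma 7 and (3), the first summand of (5) contributes to the mean of $|f-y|$ at most

$$\frac{2T}A\Big(\frac{2T}B+64AT^{-100}\Big)\le T^{-2}.$$

The second summand lies between $0$ and $2\delta F_tF_{t+1}$. It contributes at most

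$$2\delta\Big(1+\frac{2T}A\Big(\frac{2T}B+128BA^{-100}\Big)\Big)\le4\delta+512\,TA^{-98}\le T^{-2}.$$

Adding the two bounds and averaging over $t$ and $y$ proves the lemma. ■

### 3.4 Each Round Reveals One Block

Choose all keys independently and uniformly, and let $\kappa_t$ denote the keys of block $t$. We allow queries and hypotheses to depend on the padded and permuted strings $X$, which determine $\mathbf x$. This only helps the learner.

We now regard the functions above as functions of $(X,y)$ that depend on the keys. We write $\langle\cdot,\cdot\rangle$ for the inner product under uniform $(X,y)$, so the true value of a query ψ is $\langle\psi,D\rangle$. Let

$$D_t=\mathbf E_\kappa[D\mid\kappa_1,\dots,\kappa_t],\qquad\beta=n^{4L-K/4}.$$

**Lemma 10** *Let $1\le t\le T$. Suppose the query ψ and the hypothesis $h$ are determined by $\kappa_1,\dots,\kappa_{t-1}$. Then*

$$\mathbf E_\kappa|\langle\psi,D-D_t\rangle|\le2\beta\qquad\text{and}\qquad\mathbf E_\kappa\langle yh,D\rangle\le t/T+\beta .$$

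**Proof** We first consider one slot. Let $\psi'$ be a fixed function of its $2nL$ bits with $|\psi'|\le1$. Expand $\langle\psi',\rho-1\rangle$ in the Fourier basis. In its square, the random signs of the key remove all cross terms. The random permutation sends each set to a uniform set of the same size. Thus

$$\mathbf E_\kappa\langle\psi',\rho-1\rangle^2=\sum_{K<j\le nL}\binom{2nL}j^{-1}\Big(\sum_{|J|=j}\hat\rho(J)^2\Big)\Big(\sum_{|J|=j}\widehat{\psi'}(J)^2\Big)\le2\Lambda\,n^{-K/2}.\tag{6}$$

Here we used $\mathbf E\rho^2\le2\Lambda$ and $\binom{2nL}j\ge\binom{2nL}{\lceil K\rceil}\ge(2n/s)^K\ge n^{K/2}$.

Call a function a *null term* if it is $\rho-1$ on one slot, times a function of $y$ and the other slots whose $L_1$ norm is at most one for each $y$. Suppose the distinguished slot lies in a block with index at least $t$. Condition on all other keys, and integrate out $y$ and all other slots. What remains is an inner product of the kind in (6). So every such null term $Z$ satisfies

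$$\mathbf E_\kappa|\langle\psi,Z\rangle|\le\sqrt{2\Lambda}\;n^{-K/4}.\tag{7}$$

Next put $G_j=F_j\xi_j$, so that $G_{T+1}=0$. The variables $\sigma_i$ are independent and centered under $F$. Hence

$$\mathbf E|G_j|\le q\sqrt{2N\nu}\le2A/\sqrt B\le1 .$$

Substituting the definition of $\Gamma_j^y$ into (5) gives

$$Y_j^y=1+(1-\delta)\,y\,(G_j-G_{j+1})+Z_j+(1-\delta)F_jF_{j+1}(\Gamma_j^y-\tilde\Gamma_j^y),\tag{8}$$

where

$$\begin{aligned}Z_j={}&(1-\delta)\big[S_j^yS_{j+1}^{-y}-F_jP_j^yF_{j+1}P_{j+1}^{-y}\big]+\big[F_jF_{j+1}-1\big]\\&+(1-\delta)\,y\,\big[G_j(F_{j+1}-1)-(F_j-1)G_{j+1}\big].\end{aligned}$$

Each of the three brackets is a sum of at most $2N$ null terms, with distinguished slots in blocks $j$ and $j+1$. To see this, change the product densities one slot at a time. Use (4) for the first bracket, and the bound on $\mathbf E|G_j|$ for the third.

Now sum (8) over $j\ge t$. The terms $G_j$ telescope, which leads us to define

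$$\hat D_t=\frac1T\Big(\sum_{j<t}Y_j^y+(T-t+1)+(1-\delta)\,yG_t\Big).$$

This function depends only on $\kappa_1,\dots,\kappa_t$. By (7), (8) and Lemma 8,

$$\mathbf E_\kappa|\langle\psi,D-\hat D_t\rangle|\le6N\sqrt{2\Lambda}\,n^{-K/4}+6e^{-L^2/34}\le\beta.\tag{9}$$

The last step uses $N\le n^{2L}$ and $L\ge n^9$.

The quantity $\langle\psi,D_t-\hat D_t\rangle$ is a conditional expectation of $\langle\psi,D-\hat D_t\rangle$. Its mean absolute value is therefore also at most β, and the first claim follows.

For the second claim, apply (9) to $\psi=yh$. Each density $Y_j^y$ has inner product at most one with $yh$, and so does $yG_t$. Constants have inner product zero with $yh$. Hence $\langle yh,\hat D_t\rangle\le t/T$. ■

### 3.5 Proof of Theorem 4

Set $s=7680R^4k$, so that $K=120kL$. Since $n=2^{O(k)}$, we can choose $C$ so that $2^{Ck}\ge n^{10}$ for every $k$. Let $L=\lfloor\ln(1/\gamma)/(5\ln n)\rfloor$. Then

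$$L\ge n^9,\qquad n^{-10L}\le\gamma\le n^{-5L}.$$

In particular $d\le1/\gamma$. With $\alpha_0=n^{-8}$, we also have $T\ge e^{L/(2n^7)}\ge\gamma^{-3\alpha_0}$ and $\gamma^{\alpha_0}\le1/2$. As $\alpha\le\alpha_0$, it suffices to prove (a) and (b) with $\alpha_0$ in place of α.

For (a), take $\gamma\mathbf W$ from Lemma 9. Its norm is at most one. Adjust its last coordinate to obtain a unit vector $\mathbf w$. This does not change its inner product with any example.

For (b), fix the algorithm's coins, and let $r\le\gamma^{-\alpha_0}$ be its number of rounds, so that $r+1\le T$. In the *simulated run*, each query ψ of round $t$ is answered with $\langle\psi,D_t\rangle$. By induction, the queries of round $t$ are determined by $\kappa_1,\dots,\kappa_{t-1}$. Likewise the hypothesis is determined by $\kappa_1,\dots,\kappa_r$. By Lemma 10, its expected correlation with the label is at most $(r+1)/T+\beta$.

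The actual oracle gives the simulated answer whenever that answer is within $\gamma^k$ of the truth, and gives the true value otherwise. This is a valid oracle. By Lemma 10, Markov's inequality and a union bound over the queries of the simulated run, the two runs differ with probability at most $2\gamma^{-2k}\beta$. The expected correlation in the actual run is therefore at most

$$\frac{r+1}T+\beta+4\gamma^{-2k}\beta\ \le\ \frac{r+1}T+5n^{20kL+4L-30kL}\ \le\ \frac{r+2}T .$$

So the expected error is at least $1/2-(r+2)/(2T)\ge1/2-\gamma^{\alpha_0}$. Averaging over the coins and then fixing a worst choice of keys completes the proof. ■

### 3.6 Boosting Without an Oracle, and Distributed Learning

A smooth booster (Servedio, 2003) needs a weak hypothesis only for reweightings of bounded density. Our distributions supply one from a short, explicit list. The next corollary is thus an analogue of Theorem 18 of Long and Servedio (2013) in which no base hypothesis is withheld from the booster.

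**Corollary 11** *Let $\mathcal D$ belong to the family of Theorem 4. Under every distribution $\mathcal D'$ whose density relative to $\mathcal D$ is at most $\gamma^{-\alpha}/2$, one of the stumps $\pm\mathrm{sign}(x_i)$, $i\le d_0$, has error at most $1/2-\gamma/2$. Nevertheless, Theorem 4(b) applies to every SQ booster over these stumps.*

**Proof** By Theorem 4(a), $\mathbf E_{\mathcal D'}|y-\mathbf w\c\cdot\mathbf x/\gamma|\le1/2$. Hence $\mathbf E_{\mathcal D'}[y\,\mathbf w\cdot\mathbf x]\ge\gamma/2$. The nonzero coordinates of $\mathbf x$ are $\pm1/(2\sqrt{d_0})$, and $\sum_{i\le d_0}|w_i|\le\sqrt{d_0}$. So $|\mathbf E_{\mathcal D'}[y\,\mathrm{sign}(x_i)]|\ge\gamma$ for some $i$. ■

Next consider a protocol in which each user holds an independent example and sends one message. The message comes from a channel $Q$, chosen by a server using the messages of earlier rounds. Define the *width* of $Q$ to be $\sum_o\sup_{(\mathbf x,y)}Q(o\mid\mathbf x,y)$, where $o$ ranges over a countable set of messages. A $b$-bit channel has width at most $2^b$. An ε-locally private channel (Kasiviswanathan et al., 2011) has width at most $e^\varepsilon$.

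**Corollary 12** *Every protocol with at most $\gamma^{-\alpha}$ rounds, at most $\gamma^{-k}$ users, and channels of width at most $\gamma^{-k}$ has expected error at least $1/2-\gamma^\alpha$ on some member of the family of Theorem 4.*

**Proof** In the simulated run, let the users of round $t$ draw their examples from the density $D_t$. Their channels then depend only on $\kappa_1,\dots,\kappa_{t-1}$ and on independent randomness.

Apply Lemma 10 to each function $Q(o\mid\cdot)$ divided by its supremum, and sum over $o$. The expected total variation distance between a user's real and simulated messages is at most $\gamma^{-k}\beta$. Coupling the messages one at a time, the two runs differ with probability at most $\gamma^{-2k}\beta$. The rest is as in Section 3.5. ■

## 4. Conclusion

For statistical query algorithms with polynomial resources, polylogarithmic parallel time is incompatible with even a vanishing part of the perceptron's tolerance for margin violations. This holds whatever hypothesis the learner uses. An SQ solution to the Main Question of Long and Servedio would have to fail on data that are within average distance $\gamma^{1+\alpha}$ of satisfying its assumption.

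The case $\eta=0$ remains open. Our construction depends on the first absolute moment, for which every scale in Lemma 2 contributes equally. It would be interesting to know whether Theorem 1 has an analogue for higher odd absolute moments. We also do not know whether the exponent $2^{-O(k)}$ can be improved, or whether a similar bound for unrestricted parallel algorithms follows from a standard complexity assumption.

## Appendix A. Proof of Lemma 2

Let $\pi(v)=\Pr[|z|=v]$. Using $\pi(0)=2^{-n}\binom n{n/2}\ge(2n)^{-1/2}$, we have for $1\le v\le n/4$

$$\pi(v)=2\pi(0)\prod_{i=1}^v\frac{n/2-v+i}{n/2+i}\ge n^{-1/2}(1-2v/n)^v\ge n^{-1/2}e^{-4v^2/n}.\tag{10}$$

**Interpolation.** Fix $j$, put $\ell=4^{s-j}$, and let

$$U_j=\{1,\ R^2/2\}\cup\{iR^2:1\le i\le\ell\},\qquad\lambda_c=\prod_{c'\in U_j\setminus\{c\}}\frac{R^2-c'^2}{c^2-c'^2}\quad(c\in U_j).$$

By Lagrange interpolation in the squared variable, every even polynomial $f$ of degree at most $2\ell$ satisfies

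$$f(Rt)=\sum_{c\in U_j}\lambda_cf(ct)\qquad\text{for all }t.\tag{11}$$

We bound the weights. Every factor of $\lambda_1$ lies in $(0,1)$, so $0<\lambda_1<1$. Next,

$$|\lambda_{R^2/2}|\le\frac5{R^2}\prod_{i\ge1}\Big(1-\frac1{4i^2}\Big)^{-1}\le\frac{10}{R^2}.$$

In $\lambda_{iR^2}$, the nodes $1$ and $R^2/2$ contribute factors of magnitude at most $1/(i^2R^2)$ and $1/(3i^2)$. The other nodes contribute at most

$$\prod_{\substack{1\le h\le\ell\\h\ne i}}\frac{h^2}{|i^2-h^2|}=\frac{2\,(\ell!)^2}{(\ell-i)!\,(\ell+i)!}=2\prod_{h=1}^i\Big(1-\frac i{\ell+h}\Big)\le2e^{-i^2/(2\ell)}.$$

Consequently

$$|\lambda_{iR^2}|\le R^{-2}i^{-4}e^{-i^2/(2\ell)},\qquad\sum_{c\in U_j}c\,|\lambda_c|\le1+5+\sum_{i\ge1}i^{-3}\le8.\tag{12}$$

**The functions.** Let $O_j$ be the set of odd integers in $[2^j,2^{j+1})$. Writing $v=|z|$, define

$$a_j=\frac{\mathbf 1[v/R\in O_j]}{R\sqrt n\,\pi(v)},\qquad b_j=\frac{\sum_{c\in U_j}\lambda_c\,\mathbf 1[v/c\in O_j]}{R\sqrt n\,\pi(v)}.$$

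All values of $v$ in their supports are at most $\ell R^22^{j+1}\le n/4$, so (10) applies.

**Property 3.** The expectation of a monomial of degree at most $2\ell$, conditioned on $z$, is a polynomial in $z$ of degree at most $2\ell$ (Minsky and Papert, 1969). Conditioning on $|z|$ takes its even part $f$. The inner product of the monomial with $a_j-b_j$ is thus

$$\frac1{R\sqrt n}\sum_{t\in O_j}\Big(f(Rt)-\sum_c\lambda_cf(ct)\Big),$$

which vanishes by (11).

**Property 2.** Since $\sum_{t\in O_j}t=3\cdot4^{j-1}$, we have

$$\mu_j=\frac{3\cdot4^{j-1}}{m\sqrt n}\ge\frac{4^j}n .$$

By (12), $\mathbf E^*|b_j|\le(8/R)\mu_j=\theta\mu_j$.

**Property 1.** On the support of $a_j$, the exponent of 2 in $v$ is exactly 19. On the support of any $b_h$, it is either 0 or at least 37. Hence $a_jb_h\equiv0$.

Let $t\in O_j$. If $v=iR^2t$, then $4v^2/n\le i^2/(2\ell)$. If $v\le R^2t/2$, then $4v^2/n\le1/8$. Thus (10) gives $a_j\le e^{1/8}/R\le1$. The $a_j$ have disjoint supports, so $\sum_ja_j\le1$.

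Finally, for given $v$ and $c$, at most one $j$ has $v/c\in O_j$. By (10) and (12),

$$\sum_j|b_j|\le\frac1R\Big(e^{1/8}\big(1+10R^{-2}\big)+R^{-2}\sum_{i\ge1}i^{-4}\Big)\le\frac2R\le\theta.\qquad■$$

## Appendix B. Proofs of Lemmas 6, 7 and 8

**Proof of Lemma 6** By Jensen's inequality,

$$\ln m-\mathbf E^*\ln|z|\le\ln\mathbf E^*[m/|z|]=\ln(1-\pi(0))\le-2/n .$$

As $\sqrt H\le L/n$, this gives $\nu=\Lambda m^L/M\le1$, and so $M\ge1$. Since $M\le n^L$, we also have $\nu\ge n^{-L}$.

Under $\mathbf E^*$, $\ln|p|$ is a sum of $L$ independent variables in $[0,\ln n]$. Its variance is at most $H/4$, and its mean is $\ln M+\sqrt H$. By Chebyshev's inequality, $\mathbf E^*\mathbf 1[|u|<1]\le1/4$. Theorem 1 now gives

$$g=\mathbf E|u|\cdot\mathbf E^*\big[\rho\,\mathbf 1[|u|\ge1]\big]\ge(0.9-0.25)\nu\ge\nu/2 .$$

Also $\mathbf E[\rho\sigma^2]\le\mathbf E[\rho|u|]\le2\nu$. Finally, Hoeffding's lemma and $\varepsilon\sqrt H\le(1+\varepsilon^2H)/2$ give

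$$\mathbf E[\rho|u|^{1+\varepsilon}]\le2\nu\,\mathbf E^*|u|^\varepsilon\le2\nu\exp\big(\varepsilon\sqrt H+\varepsilon^2H/8\big)\le4\nu e^{\varepsilon^2H}.\qquad■$$

**Proof of Lemma 7** In the three cases, each slot is independently on with probability $q'=0$, $q$ and $1$ respectively. The slots that are off contribute to $V$ a centered variable of mean absolute value at most $N\nu/\Lambda\le2/B$. This settles the first case.

For the other two cases, let $U_i$ be $u_i$ if slot $i$ is on, and zero otherwise. In the rest of this proof, expectations involving the $U_i$ are under the block density in question. The mean of $\sum_iU_i$ is $y\Theta$ in the sparse case and zero in the full case. By symmetry, the bias does not affect the distribution of $|U_i|$.

The inequality of von Bahr and Esseen (1965) states that $\mathbf E|\sum_iX_i|^r\le2\sum_i\mathbf E|X_i|^r$ for independent centered $X_i$ and $1\le r\le2$. Centering a variable increases its $r$th absolute moment by a factor of at most 4. Put $A'=Nq'\nu\ge1$. By Lemma 6, for $0\le\varepsilon\le1$,

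$$\mathbf E\Big|\sum_i(U_i-\mathbf EU_i)\Big|\le\big(32A'e^{\varepsilon^2H}\big)^{1/(1+\varepsilon)}\le32A'\exp\big(\varepsilon^2H-\tfrac\varepsilon2\ln A'\big).$$

Choosing $\varepsilon=(\ln A')/(4H)\le1$ gives the bound $32A'\exp(-\ln^2A'/(16H))$.

In the sparse case $A'=A$, and

$$\frac{\ln^2A}{16H}=\frac L{16n^6\ln^2n}\ge100\ln T .$$

In the full case $B\le A'\le2B$, and

$$\frac{\ln^2B}{16H}=\frac L{64n^2\ln^2n}\ge100\ln A.\qquad■$$

**Proof of Lemma 8** All probabilities and expectations in this proof are under $F_tF_{t+1}$. Let the variables $\zeta_i$ list $y\sigma$ for the slots of block $t$ and $-y\sigma$ for the slots of block $t+1$, if it exists. They are independent, centered and $\{-1,0,1\}$-valued, with $\sum_i\mathbf E\zeta_i^2\le4N\nu\le8B$. We have

$$\Gamma:=\Gamma_t^y=\prod_i(1+q\zeta_i)-1-q\sum_i\zeta_i .$$

Distinct multilinear monomials in the $\zeta_i$ are orthogonal. Hence $\mathbf E\Gamma=0$ and $\mathbf E\Gamma^2\le e^{8Bq^2}\le2$.

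Bernstein's inequality and $L\le\sqrt B$ give

$$\Pr\Big[\Big|\sum_i\zeta_i\Big|>L\sqrt B\Big]\le2e^{-L^2/17}.$$

Since $\mathbf E\exp(\sum_i\zeta_i^2)\le e^{14B}$, we also have $\Pr[\sum_i\zeta_i^2>L^2B]\le e^{-L^2}$.

Suppose neither event occurs, and put $a=qL\sqrt B\le AL/\sqrt B\le1/2$. Then $|q\sum_i\zeta_i|\le a$, and $\ln\prod_i(1+q\zeta_i)$ differs from $q\sum_i\zeta_i$ by at most $a^2$. Using $|e^v-1-v|\le v^2$ for $|v|\le1$, we obtain

$$|\Gamma|\le5a^2\le5A^2L^2/B\le\delta/2 .$$

Let $\Gamma'=\Gamma\,\mathbf 1[|\Gamma|\le\delta/2]$. By the Cauchy–Schwarz inequality,

$$|\mathbf E\Gamma'|\le\mathbf E|\Gamma-\Gamma'|\le3e^{-L^2/34}\le\delta/2 .$$

So $\tilde\Gamma_t^y=\Gamma'-\mathbf E\Gamma'$ has the required properties. ■
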